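\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\bD}{{\bf D}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cT}{{\cal T}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Law}{Law}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A Short Proof of Learning Equivalence and Nonequivalence for Quantum Walks and Underdamped Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum walks and underdamped Langevin dynamics are standard tools for building fast algorithms. A recent theorem of Y.~Wang compares them in Le Cam distance: the randomized position of a coined walk is asymptotically equivalent to a suitable Langevin observation, while the exact position is not. We give a short, self-contained proof of both statements that uses no pointwise asymptotics of the walk. Equivalence follows from convergence of moments and a mixing estimate that involves no derivative of the potential. Nonequivalence follows from an exact identity between amplitudes, which shows that the walk estimates its initial coin state better than the diffusion can. The resulting lower bound is explicit and does not depend on the regularization parameter.
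\end{abstract}

\section{Introduction}

Two well-known quadratic gains in running time come from different models of computation. Quantum walks speed up search, and adding a momentum variable speeds up Langevin sampling. See \cite{portugal} for the first subject and \cite{cao} for the second. Wang \cite{wang} compared the two processes as sources of data, using Le Cam's distance between statistical experiments \cite{lecam}. His main theorem says that a coined walk on the line is asymptotically equivalent to an underdamped Langevin model if its position is slightly randomized, and that the equivalence fails without randomization. This paper gives a simpler proof.

The only earlier argument we know of is the one in \cite{wang}. It splits the probabilities of the walk into a slow and a fast part using stationary phase formulas \cite{ambainis}. It then bounds Hellinger distances for the upper bound, locates the zeros of the fast part for the lower bound, and treats the diffusion by Harris recurrence. We keep two of its ideas: both models are compared with Konno's limit law \cite{konno}, and uniform noise and rounding connect the lattice with the line. We use none of its estimates.

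On the quantum side, everything comes from one formula for the powers of a $2\times2$ matrix. This formula, and the expression of the amplitudes through Chebyshev polynomials, are known; see \cite{fuss,tate}. Following Grimmett, Janson and Scudo \cite{gjs}, we read off the moments from it. That is enough for equivalence, so finer results such as the rates in \cite{hm} are not needed. For nonequivalence we differentiate $\cos t\omega$ once and use the resulting identity to compare two Bayes risks.

On the classical side, we pair the solution of the Fokker--Planck equation with a test function built from its position marginal. This is the $L^2$ hypocoercivity method of H\'erau \cite{herau} and Dolbeault, Mouhot and Schmeiser \cite{dms}. See \cite{dhhm} for test functions obtained from a divergence equation, and \cite{gw} for the use of bounded initial data. We choose a test function that depends on the speed only through the energy, so that the derivative of the potential cancels.

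Section 2 describes the two models, states the theorem and discusses its content. Section 3 concludes, and the appendix contains the complete proof.

\section{Main results on quantum walk and Langevin dynamics}

\subsection{Quantum walk}

Fix $\kappa\in(0,\pi/4]$. As in \cite{wang}, the parameter space $\Theta$ consists of the pairs $\theta=(\varphi,\bU)$, where the initial coin state $\varphi=(a_0,a_1)'\in\mathbb C^2$ is a unit vector, whose overall phase is immaterial, and the coin is
\[
\bU=\begin{pmatrix} ae^{i\gamma_1}& be^{i\gamma_2}\\ be^{-i\gamma_2}&-ae^{-i\gamma_1}\end{pmatrix},
\qquad a=\cos\phi,\quad b=\sin\phi,
\]
with $\phi\in[\kappa,\pi/2-\kappa]$ and $\gamma_1,\gamma_2\in[-\pi/2,\pi/2]$. The walker starts at the origin. Its amplitudes $\psi_t(n)\in\mathbb C^2$ and its measured position $X^q_t$ after $t$ steps are given by
\[
\hat\psi_t(k)=\sum_{n\in\mathbb Z}\psi_t(n)e^{ink}=(\bS(k)\bU)^t\varphi,
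\qquad \Pr(X^q_t=n)=|\psi_t(n)|^2,
\]
where $\bS(k)=\diag(e^{-ik},e^{ik})$. For $\eta>0$ put $r=[\eta t]$. The randomized position $X^q_t(\eta)$ is $X^q_t$ plus an independent uniform variable on $\{1-r,\dots,r\}$. (We orient the line as Konno does. The opposite shift, written in \cite{wang}, replaces the two observations by $-X^q_t$ and $1-X^q_t(\eta)$, which changes no Le Cam distance.)

Konno's law $\mQ_\theta$ has the following probability density function (pdf) on $(-a,a)$:
\begin{equation}\label{konno}
f(x;\theta)=\Big(1-\frac{\alpha x}{a}\Big)f_0(x),\qquad
f_0(x)=\frac{b}{\pi(1-x^2)\sqrt{a^2-x^2}},
\end{equation}
where $\alpha=a(|a_0|^2-|a_1|^2)+2b\operatorname{Re}(e^{i(\gamma_1-\gamma_2)}a_0\overline{a_1})\in[-1,1]$.

\subsection{Langevin dynamics}\label{sec-langevin}

Fix an arbitrary initial pdf $\rho_0$ on $\mathbb R^2$. The underdamped Langevin dynamics with potential $\Psi$ is
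\begin{equation}\label{sde}
dY_t=V_t\,dt,\qquad dV_t=-V_t\,dt-\Psi'(Y_t)\,dt+\sqrt2\,dB_t,\qquad (Y_0,V_0)\sim\rho_0,
\end{equation}
where $B_t$ is a standard Brownian motion. Its invariant pdf is proportional to $e^{-\Psi(y)-v^2/2}$. The map $\cT(y)=ae^{-|y|}\sign y$ carries the pdf
\begin{equation}\label{pi}
\pi(y;\theta)=\frac{b\,e^{-|y|}\,(1-\alpha e^{-|y|}\sign y)}{\pi\,(1-a^2e^{-2|y|})\sqrt{1-e^{-2|y|}}}
\end{equation}
to $\mQ_\theta$. For $\epsilon\in(0,1)$ put $\delta=-\log(1-\epsilon)$, and define $\pi_\epsilon(\cdot\,;\theta)$ by replacing $\pi(\cdot\,;\theta)$ on $(-\delta,\delta)$ with its average over that interval. The classical observation of \cite{wang} is
\[
X^c_t(\epsilon)=t\,\cT(Y_t),\qquad\text{where $Y_t$ follows (\ref{sde}) with }\Psi=\Psi_\epsilon=-\log\pi_\epsilon .
\]

The potential $\Psi_\epsilon$ generally jumps at $\pm\delta$, so (\ref{sde}) needs an interpretation, which \cite{wang} does not discuss. We regard a jump as the limit of steep smooth slopes. Precisely, convolve $\pi_\epsilon$ with a smooth pdf supported in $[-\sigma,\sigma]$, solve (\ref{sde}) for the corresponding potential, and let $\Law(Y_t)$ be \emph{any} weak limit point as $\sigma\to0$. Section A2 shows that limit points exist, and our bounds hold uniformly over all choices.

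One cannot simply omit the jumps from $\Psi_\epsilon'$, because $\pi_\epsilon$ would then no longer be invariant, as \cite{wang} requires. The invariant pdf would instead be proportional to $\pi(y;\theta)/\pi(\pm\delta;\theta)$ for $\pm y\ge\delta$ and to $1$ in between. For $\alpha=1$ we have $\pi(\pm\delta;\theta)\asymp\epsilon^{\pm1/2}$, so this pdf has mass $1-O(\epsilon)$ on $y>0$, where $\pi_\epsilon$ has mass less than $1/2$.

\subsection{Learning equivalence and nonequivalence}

Write $\|\mP-\mP'\|_{TV}=\sup_A|\mP(A)-\mP'(A)|$. For observations $X\sim\mP_\theta$ and $X'\sim\mP'_\theta$, the deficiency and the Le Cam distance are
\[
\gimel(X,X')=\inf_{\cK}\sup_{\theta\in\Theta}\|\cK(\mP_\theta)-\mP'_\theta\|_{TV},\qquad
\mho(X,X')=\max\{\gimel(X,X'),\gimel(X',X)\},
\]
where $\cK$ runs over Markov kernels that do not depend on $\theta$.

\begin{thm}
There is a constant $C$, depending only on $\kappa$, such that for all $\epsilon,\eta\in(0,1)$,
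\begin{equation}\label{upper}
\limsup_{t\to\infty}\mho(X^q_t(\eta),X^c_t(\epsilon))\le C(\epsilon^{1/2}+\eta^{1/2}).
\end{equation}
Without randomization, for every $\epsilon\in(0,1)$,
\begin{equation}\label{lower}
\liminf_{t\to\infty}\mho(X^q_t,X^c_t(\epsilon))\ge
\liminf_{t\to\infty}\gimel(X^c_t(\epsilon),X^q_t)\ge\frac{\sqrt2}{8}-\frac16>\frac1{100}.
\end{equation}
\end{thm}

This contains Theorem 1 of \cite{wang}, whose lower bound has the form $c_0-O(\epsilon^{1/2})$.

The proof also closes two gaps in the original argument. First, the lower bound in \cite[Section A5]{wang} is argued after reducing $\Theta$ to a single point. On a one-point parameter space every deficiency is zero, since a kernel may ignore its input and sample from the target. We use four points. Second, uniformity in $\theta$ is inferred in \cite[Section A4]{wang} from pointwise limits, continuity and compactness, which do not imply it. Our estimates are uniform from the start.

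\subsection{Implications of the result}

Randomization is a Markov kernel, so letting $\eta\to0$ in (\ref{upper}) gives
\[
\limsup_{t\to\infty}\gimel(X^q_t,X^c_t(\epsilon))\le C\epsilon^{1/2}.
\]
Thus the walk can imitate the diffusion. The proof of (\ref{lower}) names a learning task on which the converse fails. Take the Hadamard coin, draw one of four real initial states at random, and estimate its Bloch vector under squared error. As $t\to\infty$, the best risk is at most $5/6\approx0.833$ for the walk and at least $(2+\sqrt2)/4\approx0.854$ for the diffusion.

\section{Concluding remarks}

The randomized walk is governed by its weak limit, whereas the exact position carries additional information about the coin state. Both facts can be proved without describing the oscillations of the walk. We have not tried to optimize the constant in (\ref{lower}).

\section*{Appendix: Proof of Theorem 1}

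\subsection*{A1. Notation, weak convergence, and plan of the proof}

This section diagonalizes the walk and finds its weak limit. Sections A2 and A3 compare the two models with $\mQ_\theta$, and Sections A4 and A5 prove (\ref{upper}) and (\ref{lower}). Put
\[
\bR=\begin{pmatrix}a&b\\-b&a\end{pmatrix},\qquad
\bJ=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\bSig=\begin{pmatrix}a&b\\b&-a\end{pmatrix},
\]
so that $\bSig^2=-\bJ^2=\bI$ and $\bJ\bSig=-\bSig\bJ$. With $\bD=\diag(e^{i\gamma_1},e^{i\gamma_2})$ we have
\[
\bD\,\bS(k)\bU\,\bD^{-1}=i\,\bS(k-\gamma_1+\pi/2)\bR.
\]
Constant unitary factors and translations of $k$ do not change $|\psi_t(n)|$. We may therefore replace $(\varphi,\bU)$ by $(\bD\varphi,\bR)$, after which $\alpha=\varphi^\dagger\bSig\varphi$.

Define $\omega(k)\in(0,\pi)$ by $\cos\omega=a\cos k$. Then $\sin\omega\ge b\ge\sin\kappa$ and $\omega'=a\sin k/\sin\omega$. Comparing entries gives
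\[
\bS(k)\bR=\cos\omega\,\bI+i\sin\omega\,\bN,\qquad
\bN=\frac{-ib\cos k\,\bJ-\sin k\,\bSig}{\sin\omega}.
\]
The matrix $\bN$ is Hermitian and $\bN^2=\bI$. Hence, with the orthogonal vectors $\varphi_\pm(k)=\frac12(\bI\pm\bN)\varphi$,
\begin{equation}\label{power}
\hat\psi_t=(\cos t\omega\,\bI+i\sin t\omega\,\bN)\varphi=e^{it\omega}\varphi_++e^{-it\omega}\varphi_- .
\end{equation}

\begin{lem}\label{lem-weak}
As $t\to\infty$, $E\,G(X^q_t/t)\to\int G\,d\mQ_\theta$ uniformly over $\theta\in\Theta$ and $1$-Lipschitz functions $G$. In particular, the distribution functions $F_t$ of $X^q_t/t$ and $F$ of $\mQ_\theta$ satisfy $\sup_\theta\|F_t-F\|_1\to0$.
\end{lem}

\begin{proof}
We follow \cite{gjs}. Since $\sin\omega\ge\sin\kappa$, each derivative of $\omega$ and $\varphi_\pm$ is bounded uniformly in $k$ and $\theta$. For each $j\ge0$, Parseval's identity and (\ref{power}) give, uniformly in $\theta$,
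\[
E(X^q_t/t)^j=\int_{-\pi}^{\pi}\hat\psi_t^\dagger\Big(\frac{\partial_k}{it}\Big)^j\hat\psi_t\,\frac{dk}{2\pi}
=\sum_\pm\int_{-\pi}^{\pi}(\pm\omega')^j\,\frac{1\pm\varphi^\dagger\bN\varphi}{2}\,\frac{dk}{2\pi}+O(t^{-1}).
\]
Here $\varphi^\dagger\bN\varphi$ equals $-\alpha\omega'/a$ plus a constant multiple of $\cos k/\sin\omega$. The latter term contributes nothing, because $k\mapsto\pi-k$ reverses its sign and preserves $\omega'$. As $\omega'$ is odd, the sum equals
\[
\frac1\pi\int_{-\pi/2}^{\pi/2}(\omega')^j\Big(1-\frac{\alpha\omega'}a\Big)dk=\int_{-a}^a x^jf(x;\theta)\,dx .
\]
For the last step put $x=\omega'(k)$, so that $\tan k=bx/\sqrt{a^2-x^2}$ and $dk=\pi f_0(x)\,dx$.

All the laws live on $[-1,1]$. By the Arzel\`a--Ascoli and Weierstrass theorems, finitely many polynomials approximate every $1$-Lipschitz $G$ with $G(0)=0$ to any given accuracy there. This proves the first claim. For the second, take $G'=\sign(F-F_t)$ and integrate by parts.
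\end{proof}

\subsection*{A2. Total variation bound for the Langevin dynamics}

\begin{lem}\label{lem-mix}
Fix $M>0$ and $\rho_0$. Consider the smooth potentials $\Psi$ whose derivatives of every positive order are bounded, and which satisfy $\int e^{-\Psi}=1$ and $|\Psi(y)-|y||\le M$. Uniformly over all such $\Psi$, the solution of (\ref{sde}) satisfies $\|\Law(Y_t)-e^{-\Psi}dy\|_{TV}\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
Markov kernels contract total variation, so by approximation we may assume $\rho_0\in C_c^\infty$. In this proof $C$ depends only on $M$ and $\rho_0$. Let $\mu$ be the invariant law, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and let $E_v$ denote the average over a standard Gaussian $v$. The law of $(Y_t,V_t)$ is $(1+h_t)\mu$, where
\[
\partial_th=-\Lambda h+(\partial_v^2-v\partial_v)h,\qquad \Lambda=v\partial_y-\Psi'\partial_v ,
\]
and $\Lambda$ is antisymmetric in $L^2(\mu)$. Reversing $v$ turns this into the backward equation of (\ref{sde}), so $h_t(y,v)=E[h_0(Y_t,-V_t)\mid (Y_0,V_0)=(y,-v)]$. Therefore $|h_t|\le C$. This formula also shows that the space derivatives of $h$ are bounded on bounded time intervals, which justifies the integrations by parts below.

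Put $D=\|\partial_vh\|$ and $g=E_vh$. The equation and the Gaussian Poincar\'e inequality $E_v(h-g)^2\le E_v(\partial_vh)^2$ give
\begin{equation}\label{energy}
\frac{d}{dt}\|h\|^2=-2D^2,\qquad \int_0^\infty D^2\,dt\le C,\qquad \|h-g\|\le D .
\end{equation}
To control $g$ we use a test function $w\Gamma$. Its first factor is
\[
w(y)=e^{|y|}\int_{-\infty}^y g\,e^{-\Psi}=-e^{|y|}\int_y^\infty g\,e^{-\Psi},
\qquad\text{so that}\qquad w'-w\sign y=e^{|y|-\Psi}g .
\]
These formulas show that $|w|,|w'|\le C$. Averaging the equation for $h$ over $v$ gives $e^{-\Psi}\partial_tg=-\partial_y(e^{-\Psi}E_v\partial_vh)$. Hence $\partial_tw=-e^{|y|-\Psi}E_v\partial_vh$, and $\|\partial_tw\|\le CD$.

For the second factor, fix $\chi\in C_c^\infty(M,M+1)$ with $\int\chi(u)e^{-u}du=\sqrt{\pi/2}$, and set
\[
\Gamma(y,v)=\chi(u)\sign v,\qquad u=\frac{v^2}2+\Psi(y)-|y| .
\]
This function vanishes near $v=0$ and for $v^2>4M+2$. So $\Gamma$, $v\Gamma$ and $\partial_v\Gamma=|v|\chi'(u)$ are bounded by $C$. Since $\Lambda$ annihilates the energy $v^2/2+\Psi$, we have $\Lambda\Gamma=-\sign(y)\,\partial_v\Gamma$, in which $\Psi'$ does not appear. Changing variables from $|v|$ to $u$ gives $E_v\partial_v\Gamma=E_v(v\Gamma)=e^{\Psi-|y|}$. Consequently $\Lambda(w\Gamma)=w'v\Gamma-w\sign(y)\,\partial_v\Gamma$ satisfies
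\[
|\Lambda(w\Gamma)|\le C,\qquad E_v\Lambda(w\Gamma)=g .
\]
It follows that
\begin{align*}
\frac d{dt}\langle h,w\Gamma\rangle
&=\|g\|^2+\langle h-g,\Lambda(w\Gamma)\rangle-\langle\partial_vh,w\,\partial_v\Gamma\rangle+\langle h,\Gamma\,\partial_tw\rangle\\
&\ge\|g\|^2-CD .
\end{align*}
Also $\|h\|^2-\|g\|^2=\|h-g\|^2\le CD$ and $|\langle h,w\Gamma\rangle|\le C$. We integrate in time, using (\ref{energy}) and the Cauchy--Schwarz inequality:
\[
t\|h_t\|^2\le\int_0^t\|h_s\|^2ds\le C+C\int_0^tD\,ds\le C(1+\sqrt t).
\]
The total variation distance in the lemma is at most $\|h_t\|$.
\end{proof}

Now fix $\epsilon$. By (\ref{pi}) and $|\alpha|\le1$, the function $e^{|y|}\pi_\epsilon(y;\theta)$ lies between two positive constants that depend only on $\epsilon$ and $\kappa$. The same is true after mollification with $\sigma\le1$, and each derivative of a mollified pdf is $O(e^{-|y|})$. Thus Lemma \ref{lem-mix} applies, with a single $M$, to all the smooth potentials of Section \ref{sec-langevin}.

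The resulting laws of $Y_t$ are tight, so weak limit points exist. Indeed, for $\rho_0\in C_c^\infty$ the bound $|h_t|\le C$ dominates their pdfs by a fixed multiple of $e^{-|y|}$, and a general $\rho_0$ follows by approximation. As $\sigma\to0$ the mollified pdfs tend to $\pi_\epsilon$ in $L^1$, and total variation is lower semicontinuous under weak limits. Writing $\mQ_{\theta,\epsilon}$ for the image of $\pi_\epsilon$ under $\cT$, we obtain
\begin{equation}\label{classical}
\lim_{t\to\infty}\sup_{\theta\in\Theta}\|\Law(X^c_t(\epsilon)/t)-\mQ_{\theta,\epsilon}\|_{TV}=0 .
\end{equation}

\subsection*{A3. Total variation bound for the quantum walk}

From now on $C$ depends only on $\kappa$. By (\ref{konno}), for $|x|<a$,
\begin{equation}\label{edge}
f(x;\theta)\le C(a-|x|)^{-1/2},\qquad |\partial_xf(x;\theta)|\le C(a-|x|)^{-3/2}.
\end{equation}
For $\tau>0$, setting $f$ to zero where $|x|\ge a-\tau$ changes it by at most $C\tau^{1/2}$ in $L^1$ and leaves a function of variation at most $C\tau^{-1/2}$. Translation by $s$ moves a function in $L^1$ by at most $|s|$ times its variation. Hence
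\begin{equation}\label{shift}
\|f(\cdot+s)-f\|_1\le C\tau^{1/2}\qquad\text{for }|s|\le\tau .
\end{equation}

Let $W_t=(X^q_t(\eta)-U)/t$, where $U$ is independent and uniform on $[0,1)$. Then $W_t$ is $X^q_t/t$ plus an independent uniform variable on $(-\tau,\tau]$, where $\tau=r/t\to\eta$. Its pdf is $[F_t(x+\tau)-F_t(x-\tau)]/(2\tau)$. Replacing $F_t$ by $F$ changes this pdf by at most $\|F_t-F\|_1/\tau$ in $L^1$, and turns it into the average of $f(x+s)$ over $|s|\le\tau$. By Lemma \ref{lem-weak} and (\ref{shift}),
\begin{equation}\label{quantum}
\limsup_{t\to\infty}\sup_{\theta\in\Theta}\|\Law(W_t)-\mQ_\theta\|_{TV}\le C\eta^{1/2}.
\end{equation}

\subsection*{A4. Proof of the equivalence result (\ref{upper})}

Since $X^q_t(\eta)=\lceil tW_t\rceil$, each of $W_t$ and $X^q_t(\eta)$ is obtained from the other by a kernel free of $\theta$. Therefore
\[
\mho(X^q_t(\eta),X^c_t(\epsilon))\le\sup_{\theta\in\Theta}\|\Law(W_t)-\Law(X^c_t(\epsilon)/t)\|_{TV}.
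\]
The laws $\mQ_\theta$ and $\mQ_{\theta,\epsilon}$ agree on $|x|\le a(1-\epsilon)$, so (\ref{edge}) gives $\|\mQ_\theta-\mQ_{\theta,\epsilon}\|_{TV}\le C\epsilon^{1/2}$. Together with (\ref{classical}) and (\ref{quantum}), this proves (\ref{upper}). \qed

\subsection*{A5. Proof of the nonequivalence result (\ref{lower})}

\emph{An exact identity.} Let $c_n$, $s_n$ and $d_n$ be the coefficients of $e^{ink}$ in
\[
\cos t\omega,\qquad b\cos k\,\frac{\sin t\omega}{\sin\omega},\qquad -i\sin k\,\frac{\sin t\omega}{\sin\omega},
\]
respectively. They are real because $\omega$ is even. Since $\omega'=a\sin k/\sin\omega$, the third function is $i/(at)$ times the derivative of the first. Thus
\begin{equation}\label{identity}
d_n=-\xi_nc_n,\qquad \xi_n=\frac{n}{at}.
\end{equation}
By (\ref{power}), $\psi_t(n)=(c_n\bI+s_n\bJ+d_n\bSig)\varphi$. Put $z=(\alpha,\varphi^\dagger\bSig\bJ\varphi)\in\mathbb R^2$. Expanding $|\psi_t(n)|^2$ gives
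\begin{equation}\label{affine}
\Pr(X^q_t=n)=m_n+z\cdot\ell_n,\qquad m_n=c_n^2+s_n^2+d_n^2,\quad \ell_n=2d_n(c_n,s_n).
\end{equation}

\medskip\noindent
\emph{A learning task.} Take the Hadamard coin: $a=b=1/\sqrt2$ and $\gamma_1=\gamma_2=0$. The state $\varphi=(\cos\vartheta,\sin\vartheta)'$ has $z=(\cos(2\vartheta-\frac\pi4),\sin(2\vartheta-\frac\pi4))$. So there are four parameters in $\Theta$ with $z=(\pm1,0)$ and $z=(0,\pm1)$. Draw one uniformly, and estimate $z$ with loss $|\hat z-z|^2$. If an observation has density $m+z\cdot\ell$, then its Bayes estimator (the posterior mean) and its Bayes risk are
\begin{equation}\label{bayes}
\hat z=\frac{\ell}{2m},\qquad 1-\int\frac{|\ell|^2}{4m},
\end{equation}
with $0/0=0$. Let $R^c_t$ and $R^q_t$ be the Bayes risks of $X^c_t(\epsilon)$ and $X^q_t$. With $\xi=x/a$, we shall use
\[
\int\xi^2f_0\,dx=2-\sqrt2,\qquad\int\frac{\xi^2}{1+\xi^2}\,f_0\,dx=\frac13 .
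\]
Both follow by partial fractions from $\int_{-1}^1(1+\lambda\xi^2)^{-1}(1-\xi^2)^{-1/2}d\xi=\pi/\sqrt{1+\lambda}$.

\medskip\noindent
\emph{The risk of the diffusion.} An observation from $\mQ_\theta$ has $m=f_0$ and $\ell=(-\xi f_0,0)$, so its Bayes risk is $1-\frac14(2-\sqrt2)$. Since $a$ is fixed, $\mQ_{\theta,\epsilon}$ is obtained from $\mQ_\theta$ by a kernel free of $z$: apply $\cT^{-1}$, resample uniformly on $(-\delta,\delta)$ if the result lies there, and apply $\cT$. Kernels cannot lower a Bayes risk, and Bayes estimators have loss at most $4$. Hence (\ref{classical}) gives
\[
\liminf_{t\to\infty}R^c_t\ge\frac{2+\sqrt2}{4}.
\]

\medskip\noindent
\emph{The risk of the walk.} Dropping $s_n^2$ and using (\ref{identity}), we get
\[
\frac{|\ell_n|^2}{4m_n}=\frac{d_n^2(c_n^2+s_n^2)}{c_n^2+s_n^2+d_n^2}
\ge\frac{d_n^2c_n^2}{c_n^2+d_n^2}=-\frac{\xi_n}{1+\xi_n^2}\,c_nd_n .
\]
By (\ref{affine}), $-4c_nd_n$ is the probability of $n$ under $z=(-1,0)$ minus its probability under $z=(1,0)$. The corresponding difference of Konno pdfs is $2\xi f_0$. By Lemma \ref{lem-weak}, the sum of the right-hand side over $n$ tends to $\frac12\int\xi^2(1+\xi^2)^{-1}f_0\,dx=\frac16$. Therefore
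\[
\limsup_{t\to\infty}R^q_t\le\frac56 .
\]

\medskip\noindent
\emph{Comparison.} Since $|\ell_n|\le m_n$, the estimator (\ref{bayes}) for the walk has $|\hat z|\le\frac12$. Its loss therefore lies in $[\frac14,\frac94]$, an interval of length $2$. Passing $X^c_t(\epsilon)$ through an arbitrary kernel and then applying this estimator shows that $R^c_t\le R^q_t+2\,\gimel(X^c_t(\epsilon),X^q_t)$. We conclude that
\[
\liminf_{t\to\infty}\gimel(X^c_t(\epsilon),X^q_t)\ge\frac12\Big(\frac{2+\sqrt2}4-\frac56\Big)=\frac{\sqrt2}8-\frac16 ,
\]
which is (\ref{lower}). \qed

\end{document}
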